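# Cubic Lower Bounds for Triangularizing and Inverting Matrices by Row and Column Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for methods that transform a matrix by elementary row and column operations. The matrix may be bordered by an identity of any order, zeros may be destroyed, and cancellation may be exploited. The multipliers may be arbitrary differentiable functions of the data, supplied free of charge. Only products of a data-dependent multiplier with a data-dependent entry are counted.

Every such reduction of a general real $n\times n$ matrix to triangular form, $n\ge2$, takes more than $4n^3/27$ multiplications. For matrices with the five-point pattern of an $m\times m$ grid the worst case is of order $m^3$, so nested dissection is optimal in this class up to a constant factor. For inversion, with the inverse formed as a Schur complement, the minimum is exactly $n^3$. This is the count of Gauss-Jordan elimination and of Goldfarb's modification method.

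**1. Introduction.** Many direct methods for linear equations have the same operation counts. Goldfarb [5] derived a large family of them from one rank-one modification formula. His best inversion algorithm uses $n^3-n$ multiplications and $n$ reciprocals, exactly as elimination does, and his best solver also matches elimination. For the minimality of the latter count he relied on Klyuev and Kokovkin-Shcherbak [9], whose theorem is usually summarized as the optimality of Gaussian elimination among methods that operate on whole rows and columns. Without that restriction the cubic order can be beaten [14], and the exponent $9/4$ has recently been announced over the complex numbers [12].

The count in [9] concerns eliminations performed on the given array, with the multipliers computed as part of the work. Row and column operations can do much more. One can introduce new equations and unknowns, as in matrix stretching [7] and sparsification [1]. The new part of the array can serve as workspace for any calculation, including Strassen's, and the multipliers can be chosen to produce cancellations many steps later. The known cubic bound for grids [8] leaves a similar question open, since it compares orderings of symmetric elimination and assumes that nothing cancels.

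We show that none of these devices changes the cubic order. The class of methods is defined in Section 2, and the bound $4n^3/27$ is proved in Section 3. Section 4 raises the constant to $1/4$ for methods with no bordering and $o(n^4)$ scalings. Grids and other planar patterns are treated in Section 5, and the exact count for inversion is found in Section 6. Earlier uses of the techniques, and the limits of the results, are discussed in Section 7.

Our constants for triangularization are smaller than the $1/3$ of Gaussian elimination. We do not determine the best constant for the enlarged class.

**2. Methods Based on Row and Column Operations.** Let $A=A(z)$ be a real $n\times n$ matrix that depends affinely on a vector $z$ of data. We call $A$ *general* if the data are its $n^2$ entries. Fix a point $z^\circ$ at which $A$ is nonsingular. A bar denotes a value at $z^\circ$, the symbol $d$ a differential at $z^\circ$, and a prime a transpose. A function of $z$ is *active* if its differential at $z^\circ$ is not zero.

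A *process* at $z^\circ$ has the following form.

(0) Choose any $N\ge n$ and set $W_0=A\oplus I_{N-n}$.

(i) For $t=1,\dots,T$, choose indices $i,k$ and a function $\mu(z)$ differentiable at $z^\circ$, and set

$$
W_t=(I+\mu e_ie_k')W_{t-1}\qquad\text{or}\qquad W_t=W_{t-1}(I+\mu e_ke_i').\tag{2.1}
$$

Row $k$ in the first case, or column $k$ in the second, is the *source* of the operation. When $i=k$ the operation is a *scaling*, and we require $1+\bar\mu\ne0$.

If $\mu$ is active, the *charge* for the operation is the number of active entries in its source. Otherwise the charge is zero. The *cost* of the process is the sum of the charges. The process *triangularizes* $A$ if $W_T$ is upper triangular for all $z$ near $z^\circ$.

Thus additions, interchanges, multiplications by constants and the calculation of the multipliers are all free. An ordinary elimination step omits the product of the multiplier with the pivot, but spends one division on the multiplier. Its charge is therefore at most its usual count of multiplications and divisions. In particular, Gaussian elimination triangularizes a general matrix at cost at most $(n^3-n)/3$.

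Pivoting is covered by this definition. If a program selects its operations and multipliers by a bounded number of arithmetic operations, square roots and comparisons, then near almost every $z^\circ$ it follows one fixed process. Plane rotations, Householder reflections and other nonsingular rank-one modifications can be expressed by operations (2.1), and are charged accordingly.

Our main result is the following.

**THEOREM 2.1.** *Let $A$ be general, with $n\ge2$. At every point where $A$ is nonsingular, every process that triangularizes $A$ has cost greater than $4n^3/27$, whatever the values of $N$ and $T$.*

A nonsingular Hessenberg matrix of order $n$ can be triangularized at cost $O(n^2)$. Hence the bound $4n^3/27-O(n^2)$ also holds for processes that end with a Hessenberg, tridiagonal or bidiagonal matrix of order $n$, bordered by an identity.

**3. Proof of the Cubic Bound.** We first linearize the process. We then show that a process of cost $c$ decomposes arbitrarily long matrix products in a special way, with $c$ terms for each pair of adjacent factors. Finally we show that such decompositions require $c>4n^3/27$.

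**LEMMA 3.1.** *For a process that triangularizes $A$, there are $N\times N$ matrices $X_0,\dots,X_T$ of linear forms with the following properties.*

(a) *$X_0=(dW_0)\bar W_0^{-1}$.*

(b) *$X_T$ is similar, by a constant matrix, to a triangular matrix of linear forms.*

(c) *$X_t=X_{t-1}+p\nu q'$, where $p,q$ are constant vectors and $\nu=d\mu$. Unless the operation is a scaling, $q'p=0$.*

(d) *Suppose that $\nu\ne0$ and the charge is $r$. Then $q'X_{t-1}$ for a row operation, or $X_{t-1}p$ for a column operation, is a sum of $r$ terms, each a linear form times a constant vector.*

*Proof.* Write $W_t=L_tW_0R_t$, where $L_t$ and $R_t$ accumulate the row and column operations, and put

$$
X_t=\bar L_t^{-1}(dW_t)\bar R_t^{-1}\bar W_0^{-1}
=\bar L_t^{-1}\bigl((dW_t)\bar W_t^{-1}\bigr)\bar L_t .
$$

These two expressions give (a) and (b). For a row operation with $E=I+\mu e_ie_k'$, we have

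$$
dW_t=\bar E\,dW_{t-1}+\nu\,e_ie_k'\bar W_{t-1}.
$$

This gives the formula in (c), with $p=\bar L_t^{-1}e_i$ and $q'=e_k'\bar L_{t-1}$. Also $q'p=e_k'\bar E^{-1}e_i$, which vanishes if $i\ne k$. Finally,

$$
q'X_{t-1}=(e_k'\,dW_{t-1})\,\bar R_{t-1}^{-1}\bar W_0^{-1},
$$

and the row $e_k'\,dW_{t-1}$ has $r$ nonzero entries.

For a column operation, the same calculation gives $p=\bar W_0\bar R_{t-1}e_k$, $q'=e_i'\bar R_t^{-1}\bar W_0^{-1}$, and $X_{t-1}p=\bar L_{t-1}^{-1}(dW_{t-1})e_k$. ∎

A matrix-valued multilinear function of $\xi_1,\dots,\xi_l$ will be called *simple* if it is a constant matrix of rank at most one times a product of $l$ linear forms, one in each variable.

**LEMMA 3.2.** *If a process of cost $c$ triangularizes $A$, then for every $l\ge2$,*

$$
X_0(\xi_1)\cdots X_0(\xi_l)
=\sum_{s=1}^{l-1}\sum_{i=1}^{c}
f_{si}(\xi_1,\dots,\xi_{s-1})\,u_i(\xi_s)\,v_i(\xi_{s+1})\,
g_{si}(\xi_{s+2},\dots,\xi_l)'+H_l .\tag{3.1}
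$$

*Here $f_{si},g_{si}$ are vector-valued multilinear functions, $u_i,v_i$ are linear forms, and $H_l$ is a sum of $O(l^N)$ simple functions. The implied constant depends on the process but not on $l$.*

*Proof.* We use formal power series in noncommuting linear forms. The part of degree $l$ of such a series is a multilinear function of $\xi_1,\dots,\xi_l$, the $s$th factor of each word being evaluated at $\xi_s$. Put

$$
F_t=(I-X_t)^{-1}=I+X_t+X_t^2+\cdots .
$$

For a row operation, Lemma 3.1(c) gives

$$
(I-p\nu q')(I-X_{t-1})=(I-X_t)+p\nu\,q'X_{t-1}.
$$

Multiplying by $F_t$ on the left and by $F_{t-1}$ on the right, we obtain

$$
F_{t-1}=F_t(I-p\nu q')-(F_tp)\,\nu\,(q'X_{t-1})F_{t-1}.\tag{3.2}
$$

For a column operation we take the two factors in the opposite order and obtain

$$
F_{t-1}=(I-p\nu q')F_t-F_{t-1}(X_{t-1}p)\,\nu\,(q'F_t).\tag{3.3}
$$

By Lemma 3.1(d), the last term in either formula is a sum of $r$ matrices $fuvg'$, where $r$ is the charge, $f,g$ are vectors of series, and $u,v$ are linear forms. A matrix of this form keeps its form when multiplied on either side by a matrix of series. Repeated use of (3.2) and (3.3) therefore gives

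$$
F_0=P_1F_TP_2+\sum_{i=1}^c f_iu_iv_ig_i',
$$

where $P_1,P_2$ are matrices of polynomials. Equation (3.1) is the part of degree $l$ of this identity, with $H_l$ coming from $P_1F_TP_2$.

An entry of the $j$th power of a triangular matrix of linear forms is a sum of products indexed by nondecreasing sequences of $j+1$ indices. There are at most $(j+2)^N$ such sequences. Since $P_1$ and $P_2$ are fixed, Lemma 3.1(b) gives the assertion about $H_l$. ∎

**LEMMA 3.3.** *Let $Y_1,\dots,Y_l$ be independent variable $n\times n$ matrices. Suppose that*

$$
Y_1\cdots Y_l
=\sum_{s=1}^{l-1}\sum_{i=1}^{c}
f_{si}(Y_1,\dots,Y_{s-1})\,u_{si}(Y_s)\,v_{si}(Y_{s+1})\,
g_{si}(Y_{s+2},\dots,Y_l)'+H,\tag{3.4}
$$

*where $f_{si},g_{si}$ are multilinear with values in $\mathbb R^n$, $u_{si},v_{si}$ are linear forms, and $H$ is a sum of $h$ simple functions. If $c\le4n^3/27$, then $h\ge n(2n/3)^l$.*

*Proof.* Multiply (3.4) on the left by $a'$, where $a\in\mathbb R^n$ is regarded as variable number 0. Group the variables according to the parity of their numbers. Each multilinear function then becomes a bilinear function on a pair of tensor products. We shall construct large subspaces of these products on which the double sum vanishes.

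Let $\mathcal M$ be the space of $n\times n$ matrices. Starting from $K_{-1}=\mathbb R$ and $K_0=\mathbb R^n$, we choose subspaces

$$
K_{s+1}\subseteq K_{s-1}\otimes\mathcal M,\qquad s=0,\dots,l-1,
$$

in which the new factor corresponds to $Y_{s+1}$. Put $d_s=\dim K_s$. The partial product $a'Y_1\cdots Y_s$ defines a bilinear function $\phi_s$ on $K_s\times K_{s-1}$, whose values are row vectors. We maintain the property

$$
\kappa\in K_s,\quad \phi_s(\kappa,\cdot)=0\quad\Longrightarrow\quad\kappa=0.\tag{3.5}
$$

It holds for $s=0$, since $\phi_0(a,1)=a'$.

Suppose that $K_s$ has been chosen. On $(K_{s-1}\otimes\mathcal M)\times(K_s\otimes\mathbb R^n)$ consider the scalar bilinear form

$$
\beta(\lambda\otimes Y,\ \kappa\otimes b)
=\phi_s(\kappa,\lambda)\,Yb
=\phi_{s+1}(\lambda\otimes Y,\kappa)\,b .
$$

Suppose that $\sum_j\kappa_j\otimes e_j$ lies in its right kernel. Taking $Y=e_ie_j'$ for all $i$ shows that $\phi_s(\kappa_j,\cdot)=0$, so every $\kappa_j$ is zero by (3.5). Hence $\beta$ has rank $nd_s$.

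For $s\ge1$, the scalar $a'f_{si}$ is a bilinear form $\psi_{si}$ on $K_{s-1}\times K_{s-2}$. Let $Z\subseteq K_{s-1}\otimes\mathcal M$ be the common kernel of the functionals

$$
\psi_{si}(\cdot,\theta)\otimes v_{si},
\qquad \theta\in K_{s-2},\quad 1\le i\le c .\tag{3.6}
$$

Its codimension is at most $c\,d_{s-2}$. For $s=0$, let $Z$ be the whole space. Choose $K_{s+1}$ to be a complement in $Z$ of the intersection of $Z$ with the left kernel of $\beta$. Then (3.5) holds for $s+1$, and

$$
d_{-1}=1,\quad d_0=n,\quad d_1=n^2,\qquad
d_{s+1}\ge n\,d_s-c\,d_{s-2}\quad(s\ge1).\tag{3.7}
$$

Put $\gamma=2n/3$. We claim that $d_{s+1}\ge\gamma d_s$ for all $s$. This is true for $s=-1$ and $s=0$. If it is true for the two preceding indices, then $d_{s-2}\le d_s/\gamma^2$, and (3.7) gives

$$
d_{s+1}\ge(n-c/\gamma^2)\,d_s\ge(n-n/3)\,d_s=\gamma d_s .
$$

Thus $d_l\ge n\gamma^l$.

Now restrict (3.4) to $K_l\times K_{l-1}$, and consider the term with indices $s,i$. One of the two spaces is contained in a tensor product of $K_{s+1}$ with copies of $\mathcal M$. The other is contained in a tensor product of $K_{s-2}$ with copies of $\mathcal M$. The term has the factor $\psi_{si}v_{si}$, which vanishes on $K_{s+1}\times K_{s-2}$ by (3.6). Its remaining factors involve only those additional copies of $\mathcal M$. The term therefore vanishes.

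Consequently $\phi_l=a'H$ on $K_l\times K_{l-1}$. Each simple function depends on its argument in $K_l$ through a single linear functional. If $h<d_l$, some nonzero $\kappa\in K_l$ would be annihilated by all $h$ functionals, contrary to (3.5). Hence $h\ge d_l$. ∎

*Proof of Theorem 2.1.* For general $A$ we have $X_0(\xi)=\xi\bar A^{-1}\oplus0$, where $\xi$ ranges over all $n\times n$ matrices. Substitute $\xi_s=Y_s\bar A$ in (3.1) and take the leading $n\times n$ block. This gives (3.4), with $h=O(l^N)$, for every $l$. If $c\le4n^3/27$, Lemma 3.3 gives $h\ge n(2n/3)^l$. Since $2n/3>1$, the two estimates are incompatible for large $l$. ∎

The order $N$ enters only through the degree of a polynomial that is compared with an exponential. This is why the amount of bordering has no effect on the bound.

**4. Methods with Little or No Bordering.** When $N$ is close to $n$, a closed product of four factors gives a better constant.

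**THEOREM 4.1.** *If a process of cost $c$ with $\sigma$ scalings triangularizes a general matrix, then*

$$
(4N+1)c+\sigma+N\ge n^4 .
$$

*In particular, if $N=n$ and $\sigma=o(n^4)$, then $c\ge(\tfrac14-o(1))n^3$.*

*Proof.* Regard

$$
\Phi_t=\operatorname{tr}\bigl(X_t(\xi_1)X_t(\xi_2)X_t(\xi_3)X_t(\xi_4)\bigr)
$$

as a bilinear form in $\xi_1\otimes\xi_3$ and $\xi_2\otimes\xi_4$. A product of four linear forms, one in each variable, has rank at most one. In the variables $Y_s=\xi_s\bar A^{-1}$, the matrix of $\Phi_0$ is a permutation matrix of order $n^4$. By Lemma 3.1(b), the rank of $\Phi_T$ is at most $N$.

Consider a row operation with $\nu\ne0$ and charge $r$. Replacing the four factors $X_{t-1}$ by $X_t$ one at a time, from left to right, expresses $\Phi_t-\Phi_{t-1}$ as a sum of four terms

$$
\nu(\xi_s)\;q'X(\xi_{s+1})\,X(\xi_{s+2})\,X(\xi_{s+3})\,p .
$$

Subscripts are taken modulo 4, and each $X$ is $X_{t-1}$ or $X_t$. If the factor following $q'$ is $X_{t-1}$, Lemma 3.1(d) shows that the term is a sum of at most $rN$ products of linear forms.

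That factor is $X_t$ only for $s=4$. There we use

$$
q'X_t=q'X_{t-1}+(q'p)\nu q'.
$$

The second part occurs only for a scaling. It contributes a multiple of $\nu(\xi_4)\nu(\xi_1)\,q'X_t(\xi_2)X_t(\xi_3)p$, which is a sum of at most $r+1$ products.

Thus the rank changes by at most $4rN$, with a further $r+1$ for a scaling. Column operations are handled by transposition. Summing over the operations proves the theorem. ∎

**5. Sparse Matrices.** Nested dissection treats the equations of an $m\times m$ grid in $O(m^3)$ multiplications [4]. The array now has order $m^2$, far more than the size of a separator, so it is essential that the argument of Section 3 does not depend on $N$.

**THEOREM 5.1.** *Let $m\ge8$ and $k=\lfloor m/4\rfloor$. There is an affine family $A(z)$ of matrices with unit diagonal, whose other nonzero entries lie in the five-point pattern of the $m\times m$ grid, with the following property. At every point outside a proper algebraic subset, every process that triangularizes $A$ has cost greater than $4k^3/27$.*

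*Proof.* We take $A=I-\Gamma$, where $\Gamma$ is the weight matrix of a directed network drawn on the grid. For $r=1,\dots,k$, the network contains the boundary of the rectangle

$$
[r,\,4k+1-r]\times[r,\,2k+1-r],
$$

oriented counterclockwise. The $2k$ grid columns $k+1,\dots,3k$ cross these cycles in a lower band and an upper band, numbered 1 and 2. In each band, number these columns from 1 to $2k$ in the direction of travel, and make the following assignments.

(i) In each of the first $k-1$ columns, insert arcs of variable weight from cycle $r+1$ to cycle $r$, for $r=1,\dots,k-1$.

(ii) Give variable weights to the $k$ cycle arcs between columns $k$ and $k+1$.

(iii) In each of the last $k-1$ columns, insert arcs of variable weight from cycle $r$ to cycle $r+1$.

All other cycle arcs have weight 1. The variable weights are the data $z$.

Let $J_j$ be the set of $k$ vertices immediately before band $j$. Let $M_1$ be the $k\times k$ matrix of total weights of the half-turns from $J_1$ to $J_2$, and define $M_2$ likewise from $J_2$ to $J_1$. Each $M_j$ depends only on the data of band $j$, and has the form

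$$
B_1^{-1}\cdots B_{k-1}^{-1}\,D\,B_k^{-1}\cdots B_{2k-2}^{-1}.\tag{5.1}
$$

Here $D$ is an arbitrary diagonal matrix, the first $k-1$ matrices $B_i$ are arbitrary unit lower bidiagonal matrices, and the others are arbitrary unit upper bidiagonal matrices.

Almost every $k\times k$ matrix has the form (5.1). Indeed, Neville elimination [3] clears one column at a time by subtracting from each row a multiple of the row above it. It reaches triangular form after $k-1$ bidiagonal factors, and the same procedure by columns then reaches diagonal form. It follows from Sard's theorem that $dM_j$ is surjective somewhere, and hence outside a proper algebraic set.

Choose $z^\circ$ so that both differentials are surjective and the matrices

$$
G=\bar A^{-1},\qquad C_1=(I-\bar M_1\bar M_2)^{-1},\qquad C_2=(I-\bar M_2\bar M_1)^{-1}
$$

exist. Let $l$ be even. Let $\xi_s$ perturb only band 1 when $s$ is odd, and only band 2 when $s$ is even. Then the $(J_1,J_1)$ block of $G\,d\Gamma(\xi_1)\,G\cdots d\Gamma(\xi_l)\,G$ equals

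$$
C_1\,dM_1(\xi_1)\;C_2\,dM_2(\xi_2)\cdots C_2\,dM_2(\xi_l)\;C_1 .\tag{5.2}
$$

To see this for small $z^\circ$, expand the block as a sum over walks with $l$ marked arcs, and cut each walk at its visits to $J_1\cup J_2$. The marks alternate between the bands, so they lie in distinct half-turns. The marked half-turns give the factors $dM_j$, and the complete turns before, between and after them give the factors $C_j$. Both sides are rational in $z^\circ$, so the identity holds wherever they are defined.

The leading block of $X_0$ is $-(d\Gamma)G$, and its other blocks are zero. Take the leading block of (3.1), multiply on the left by $G$, select the $(J_1,J_1)$ block, and multiply on the right by $C_1^{-1}$. By surjectivity we can make $\xi_s$ a linear function of a variable $k\times k$ matrix $Y_s$ in such a way that $C_j\,dM_j(\xi_s)=Y_s$. By (5.2), the result is (3.4) with $k$ in place of $n$ and with $h=O(l^N)$. Since $k\ge2$, Lemma 3.3 gives $c>4k^3/27$. ∎

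**COROLLARY 5.1.** *Let a planar graph have treewidth $\tau\ge144$, and put $k=\lfloor\tau/72\rfloor$. The conclusion of Theorem 5.1 holds for a family whose off-diagonal nonzero entries lie on the edges of this graph.*

*Proof.* Refine the grid by a factor of three, so that each vertex of the network becomes the center of a $3\times3$ block. At a vertex of degree four, the two entering arcs come from adjacent sides. Join them through one corner of the block before they reach the center, and separate the two leaving arcs through the opposite corner. The new network has maximum degree three and lies in the $12k\times12k$ grid. If the added arcs have weight 1, the matrices $M_j$ are unchanged.

A planar graph with no $g\times g$ grid minor has treewidth at most $6g-5$ [13]. The given graph therefore has the new network as a minor. A minor of maximum degree three occurs as a subdivision. Subdividing arcs does not affect the proof of Theorem 5.1. ∎

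**6. Matrix Inversion.** For inversion the minimum can be found exactly. We use Aitken's below-the-line arrangement, as in [5, Section 5], and again allow any amount of bordering. The array is

$$
W=\begin{bmatrix}P&Q\\R&S\end{bmatrix},
\qquad\text{initially}\quad
P=A\oplus I_{N-n},\quad Q=\begin{bmatrix}I_n\\0\end{bmatrix},\quad
R=\begin{bmatrix}-I_n&0\end{bmatrix},\quad S=0 .
$$

An *inversion process* applies operations (2.1) whose sources lie among the first $N$ rows or columns, and ends when $R$ or $Q$ vanishes identically near $z^\circ$. Charges are as before. These operations keep $P$ nonsingular and preserve $S-RP^{-1}Q=A^{-1}$, so the final $S$ is the inverse.

**THEOREM 6.1.** *Every inversion process for a general matrix has cost at least $n^3$. Gauss-Jordan elimination attains this cost.*

*Proof.* At each stage form the following matrices, evaluated at $z^\circ$:

$$
U=\begin{bmatrix}-RP^{-1}&I\end{bmatrix},\qquad
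G=\begin{bmatrix}P^{-1}&0\\0&0\end{bmatrix},\qquad
V=\begin{bmatrix}-P^{-1}Q\\I\end{bmatrix}.
$$

Regard

$$
\Psi=a'U\,dW(\xi)\,G\,dW(\eta)\,Vb
$$

as a bilinear form in $a\otimes\eta$ and $\xi\otimes b$. Initially

$$
\Psi=-a'\bar A^{-1}\xi\bar A^{-1}\eta\bar A^{-1}b.
$$

A nonsingular change of variables turns this into $a'Y_1Y_2b$, whose matrix is a permutation matrix of order $n^3$. At the end $\Psi=0$, because $R\equiv0$ implies $U(dW)G=0$, and $Q\equiv0$ implies $G(dW)V=0$.

A row operation $E=I+\mu e_ie_k'$ with $k\le N$ replaces $U,G,V$ by $U\bar E^{-1}$, $G\bar E^{-1}$, $V$. It replaces $dW$ by $\bar E(dW+\nu e_ie_k'\bar W)$, where $\nu$ is a constant multiple of $d\mu$. Since $e_k'\bar WV=0$ and $e_k'\bar WG=e_k'$, the change in $\Psi$ is

$$
(a'Ue_i)\,\nu(\xi)\sum_j dw_{kj}(\eta)\,(Vb)_j .
$$

Its rank is at most the charge for the operation. Transposition gives the same conclusion for column operations. The total charge is therefore at least $n^3$.

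In Gauss-Jordan elimination, the pivot row has at most $n$ active entries both before and after it is scaled. Each of the $n$ steps consists of one scaling and $n-1$ other row operations, so the cost is at most $n^3$. At that point $P=I$, and $R$ is cleared with constant multipliers. ∎

Thus the $n^3-n$ multiplications and $n$ reciprocals of algorithm (2.8) in [5] cannot be reduced in total by even one operation within this class.

**7. Relationship to Other Results.** The separation of the odd and even factors of a matrix product is a technique of Nisan and Wigderson [11]. The ranks used in Sections 4 and 6 are standard flattenings of the tensors of a cycle and a path; see Christandl and Zuiddam [2]. The recurrence (3.7) is modeled on the growth argument of Golod and Shafarevich [6]. The steps particular to this paper are the identities (3.2) and (3.3), which assign one term to each multiplication, and the construction in Lemma 3.3, which removes the dependence on the order of the array.

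A cubic bound under a different restriction is due to Miller [10], who assumed a strong form of numerical stability for matrix multiplication. No stability is assumed here. We know of no earlier cubic bound for triangularization that permits free multipliers and unlimited bordering.

The restriction to operations on whole lines is necessary, in view of [14]. Our count includes every product of an active multiplier with an active source entry, even one whose effect is to annihilate an entry. Exempting annihilations does not change the order. For a general matrix, their number exceeds the number of newly created nonzero entries by at most $n^2$. By Theorem 2.1, a triangularization therefore makes more than $2n^3/27-n^2/2$ updates of single entries that leave a nonzero result.

The leading constant for triangularizing a general matrix remains open. It lies between $4/27$ and $1/3$ with unlimited bordering, and between $1/4$ and $1/3$ with no bordering and $o(n^4)$ scalings.
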